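# CONVERGENCE RATE OF EMPIRICAL ESTIMATES IN LIPSCHITZ AND CHANCE CONSTRAINED PROGRAMS, GIVEN ONLY THE RATE OF SAMPLE MEANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaňková and Lachout obtained polynomial convergence rates for empirical estimates in stochastic programming from independent and $\phi$-mixing samples. We replace these hypotheses by a single one: the sample mean of each fixed bounded Borel function has error $O_P(r_N)$, where $r_N\to0$. Neither mixing, stationarity nor a variance bound is assumed.

For a bounded, uniformly Lipschitz objective on a compact set in dimension $n$, the optimal value then has error of order at most $r_N$ for $n=1$, $r_N\sqrt{\log(1/r_N)}$ for $n=2$, and $r_N^{2/n}$ for $n\ge3$. A joint chance constraint with $\ell$ random right-hand sides, under the regularity assumptions of Kaňková and Lachout, contributes at most $r_N\log^{\ell-1}(1/r_N)$. If that program is strongly convex, the value error and the squared solution error are $O_P(r_N\log(1/r_N))$ in every dimension. For $r_N=N^{-b}$, $0<b\le1/2$, stationary examples show that these orders cannot be improved when $n\ge2$ and $\ell\ge2$, respectively.

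**Key words:** stochastic programming, empirical estimate, chance constraint, dependent sample, convergence rate, factorization of operators.

## 1. Introduction

Let $(\Omega,\mathcal S,\mathbb P)$ be a probability space, $E_n$ the $n$-dimensional Euclidean space and $E_n^+$ its nonnegative orthant. Let $P$ be a probability measure on a Borel set $Z\subset E_s$, let $\xi^1,\xi^2,\dots$ be random vectors with values in $Z$, and let $P_N$ be the empirical measure of the first $N$ of them. We write $P\psi=\int\psi\,dP$. Two deterministic equivalents of a stochastic optimization problem are considered.

I. Find $\bar v=\inf\{P\bar g(x,\cdot):x\in X\}$, where $X\subset E_n$ is nonempty.

II. For $\alpha\in(0,1)$ and $s=\ell$, find $v(\alpha)=\inf\{Pg(x,\cdot):x\in X(\alpha)\}$, where
$$X(\alpha)=\{x\in E_n^+:P[Z(x)]\ge\alpha\},\qquad Z(x)=\{z\in Z:f_i(x)\le z_i,\ i=1,\dots,\ell\}.$$

Denote optimal solutions by $\bar x$ and $x(\alpha)$. Replacing $P$ by $P_N$ gives $\bar v_N$, $\bar x_N$, $X_N(\alpha)$, $v_N(\alpha)$ and $x_N(\alpha)$. Kaňková and Lachout [10] ask for which $\beta>0$ the following hold in probability:
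$$N^\beta|\bar v_N-\bar v|\to0,\tag{1}$$
$$N^\beta|v_N(\alpha)-v(\alpha)|\to0,\tag{2}$$
$$N^\beta\|\bar x_N-\bar x\|^2\to0,\tag{3}$$
$$N^\beta\|x_N(\alpha)-x(\alpha)\|^2\to0.\tag{4}$$
Relations (3) and (4) are considered under strong convexity. Their Theorem 3 gives (1) and (3) for $\beta<1/2$ if the sample is independent, and for $\beta<1/(n+2)$ if it is $\phi$-mixing with summable coefficients. Their Theorem 6 gives (2) and (4) for $\beta<1/(2\ell)$ and $\beta<1/((n+2)\ell)$, respectively.

Better rates are now known for particular kinds of samples. For independent samples, root-$N$ asymptotics of the value are due to Shapiro [19], and Henrion and Römisch [8] bound the errors in problem II by powers of the Kolmogorov distance. Root-$N$ uniform convergence is available under absolute regularity [6], which covers the samples of [10], and under sufficiently fast strong mixing [3, 5, 18]. See also [22]. All these sampling results rest on a specified dependence structure.

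Less is known without such a structure. Adams and Nobel [1] prove uniform convergence over Vapnik–Chervonenkis classes for ergodic samples, without a rate. Nguyen, Westerhout and Guo [14] pass from a given uniform rate to rates for values and solutions. Closest in aim is Homem-de-Mello [9], who transfers pointwise rates to optimization problems under additional hypotheses, such as exponential bounds or a finite or polyhedral structure.

In this paper we determine what follows from the rate of sample means alone. Suppose that $P_N\psi-P\psi=O_P(N^{-b})$ for each bounded Borel $\psi$. Under the assumptions of [10] on the programs, restated in Section 3, we prove:

- relations (1) and (2) for $\beta<b\min(1,2/n)$, and relation (3) for $\beta<2b$;
- relations (2) and (4) for $\beta<b$, for all $n$ and $\ell$, in the strongly convex case.

We also find the logarithmic factors and give matching examples. For the samples treated in [10], a higher-moment version of our theorems gives $\beta<1/2$ in (1), (2), (4) and $\beta<1$ in (3). Those exponents are already known. To our knowledge, the results for general samples and their optimality are new.

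The main tool, Lemma 1, belongs to the factorization theory of Grothendieck, Nikishin and Maurey [13, 15, 16]. We include its proof and claim no novelty for it. Dyadic and Hilbert space decompositions of empirical processes were used under strong mixing by Rio [18, Chapters 7 and 8]. Our examples adapt the matching theorem of [2] and Menshov's construction of orthogonal series with large partial sums [11]. The connection between orthants and Hilbert space factorization also appears in discrepancy theory [12].

## 2. Some auxiliary definitions

Put $T_N=P_N-P$. Let $r_N\in(0,1/2]$, $r_N\to0$, and $\Lambda_N=\log(1/r_N)$. When $r_N=N^{-b}$, finitely many initial $N$ are ignored. The notation $Y_N=O_P(a_N)$ means that $Y_N/a_N$ is bounded in probability, with outer probability where necessary. Positive constants $c,C$ may change from line to line. The open $d$-neighbourhood of a set $K$ is denoted by $K[d]$.

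DEFINITION 1. *The sample satisfies condition* (A), *also written* (A$_2$), *if $T_N\psi=O_P(r_N)$ for each bounded Borel function $\psi$ on $Z$. For $p>2$, it satisfies* (A$_p$) *if*
$$\sup_{|\psi|\le1}(\mathbb E|T_N\psi|^p)^{1/p}=O(r_N).$$

Condition (A) involves no moments and no uniformity in $\psi$. It is implied by (A$_p$).

DEFINITION 2. *A function on a convex set is strongly convex with parameter $\rho>0$ if it remains convex after subtraction of $\rho\|x\|^2$.*

For $p\ge2$ and $0<r\le1/2$ put
$$\kappa_{n,p}(r)=\begin{cases}r,&n<p,\\ r\log^{1-1/n}(1/r),&n=p,\\ r^{p/n},&n>p.\end{cases}$$

REMARKS.

1. The samples of [10] satisfy (A$_p$) for all $p$, with $r_N=N^{-1/2}$. Indeed, the condition $\limsup N^{-1}\sum_{k<N}(N-k)\phi(k)<\infty$ used there implies $\sum\phi(k)<\infty$. For $|\psi|\le1$, the Doob martingale of $\sum_{k\le N}\psi(\xi^k)$ then has increments bounded by $2+4\sum\phi(k)$, and Azuma's inequality applies.
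2. Suppose every $\xi^k$ has law $P$. Pairwise independence gives (A) with $r_N=N^{-1/2}$. If, for each bounded $\psi$, the covariance of $\psi(\xi^i)$ and $\psi(\xi^k)$ is $O(|i-k|^{-a})$ with $0<a<1$, then (A) holds with $r_N=N^{-a/2}$.
3. The proofs of Theorems 1–4 use only that $P_N$ is a random probability measure on $Z$. They therefore apply to weighted or smoothed estimates of $P$ as well.

## 3. Main results

### a) Deterministic equivalent I

We use the following assumptions.

1. $X$ is compact, $\bar g$ is a bounded Borel function on $X\times Z$, and $\bar g(\cdot,z)$ is Lipschitz with a constant $L$ independent of $z$.
2. $X$ is convex. For some $d>0$, the conditions on $\bar g$ in assumption 1 hold on $X[d]\times Z$, and every $\bar g(\cdot,z)$ is strongly convex on $X[d]$ with the same parameter $\rho$.

**Theorem 1.** *Let assumption 1 and* (A$_p$) *hold with $p\ge2$ and $r_N=N^{-b}$, $b>0$. Then* (1) *holds for $\beta<b\min(1,p/n)$. If assumption 2 also holds, then* (3) *holds for $\beta<2b$.*

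*Conversely, if* (1) *holds with some $\beta>0$ for every $\bar g$ satisfying assumption 1, then* (A) *holds with $r_N=N^{-\beta}$.*

This is a consequence of a more precise statement.

**Theorem 2.** *Under assumption 1 and* (A$_p$), $p\ge2$,
$$|\bar v_N-\bar v|\le\sup_{x\in X}|T_N\bar g(x,\cdot)|=O_P(\kappa_{n,p}(r_N)).\tag{5}$$
*Under assumptions 1, 2 and* (A), *we have $\|\bar x_N-\bar x\|=O_P(r_N)$.*

Theorem 2 is proved in the Appendix.

*Proof of Theorem 1.* Substitute $r_N=N^{-b}$ in Theorem 2. For the converse take $\bar g(x,z)=\psi(z)$. ∎

Thus, for every sample, nonconvex Lipschitz programs in one or two variables have the same supremum of admissible exponents as sample means.

### b) Deterministic equivalent II

Fix $\alpha\in(0,1)$ and $\delta>0$. We use the following assumptions.

i) The functions $f_i$ are continuous on $E_n^+$ and Lipschitz near each point of $X(\alpha)$. They satisfy $f_i(0)=0$ and, for some $\gamma_1>0$,
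$$f_i(x)-f_i(x')\ge\gamma_1\sum_j(x_j-x_j')\quad\text{whenever }x\ge x'\ge0.$$

ii) $Z=\prod_{i=1}^\ell[0,c_i]$, and $P$ has a density on $Z$ with values in $[\vartheta_1,\vartheta_2]$, where $\vartheta_1>0$.

iii) $g$ is a bounded Borel function, and $g(\cdot,z)$ is Lipschitz on $X(\alpha)[\delta]$ with a constant $L$ independent of $z$.

iv) $X(\alpha)$ is convex, and every $g(\cdot,z)$ is strongly convex on $X(\alpha)[\delta]$ with the same parameter $\rho$.

Conditions i–iii follow from assumptions i–iii of [10], where $\gamma_1>0$ is implicit. The Lipschitz bound for $f_i$ is stated there for ordered pairs. It extends to nearby pairs by comparison with a point just above their componentwise maximum. Condition iv follows from assumptions v–vii of [10], because convex $f_i$ and a logarithmically concave $P$ make $X(\alpha)$ convex [17].

**Theorem 3.** *Let* i–iii *and* (A$_p$) *hold with $p\ge2$ and $r_N=N^{-b}$, $b>0$. Then* (2) *holds for $\beta<b\min(1,p/n)$, and for $\beta<b$ if $g$ does not depend on $z$. If* iv *also holds, then* (2) *and* (4) *hold for all $\beta<b$.*

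*Conversely, let* i *and* ii *hold and let $X(\alpha)$ be convex. If* (2) *holds with some $\beta>0$ for every $g$ satisfying* iii *and* iv, *then* (A) *holds with $r_N=N^{-\beta}$.*

Again there is a more precise statement.

**Theorem 4.** *Under* i–iii *and* (A$_p$), $p\ge2$,
$$|v_N(\alpha)-v(\alpha)|=O_P\big(r_N\Lambda_N^{\ell-1}+\kappa_{n,p}(r_N)\big).\tag{6}$$
*The second term can be omitted if $g$ does not depend on $z$. Under* i–iv *and* (A), *a minimizer $x_N(\alpha)$ exists with probability tending to one, and every choice of it satisfies*
$$|v_N(\alpha)-v(\alpha)|+\|x_N(\alpha)-x(\alpha)\|^2=O_P\big(r_N\Lambda_N^{\min(\ell-1,\,1)}\big).\tag{7}$$

Theorem 4 is proved in the Appendix.

*Proof of Theorem 3.* Substitute $r_N=N^{-b}$ in Theorem 4. For the converse apply (2) to $g_0(x)$ and to $g_0(x)+\psi(z)$, where $g_0$ is $\|x\|^2$ truncated at a large constant. The two errors differ by $T_N\psi$. ∎

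### c) Optimality of the rates

**Theorem 5.** *Let $0<b\le1/2$, $r_N=N^{-b}$, and let $a_N>0$ tend to zero. In each case below there are a program and a strictly stationary sample with marginal law $P$ such that*
$$\sup_{|\psi|\le1}\mathbb E(T_N\psi)^2=O(r_N^2)\tag{8}$$
*and the stated assertion holds.*

(a) *For any $n\ge2$: assumption 1 holds, and $|\bar v_N-\bar v|$ is not $O_P(a_N\kappa_{n,2}(r_N))$.*

(b) *For any $n=\ell\ge2$: conditions* i–iii *hold, $g$ does not depend on $z$, and $|v_N(\alpha)-v(\alpha)|$ is not $O_P(a_Nr_N\Lambda_N^{\ell-1})$.*

(c) *For any $n=\ell\ge2$: conditions* i–iv *hold, and neither $|v_N(\alpha)-v(\alpha)|$ nor $\|x_N(\alpha)-x(\alpha)\|^2$ is $O_P(a_Nr_N\Lambda_N)$.*

*In* (b) *and* (c), *$P$ is uniform on a cube and the $f_i$ are linear.*

The dependent case of [10] is proved from the variance bound (8) with $b=1/2$. Theorems 1 and 5 show that the best exponent in (1) obtainable from that bound is $\min(1/2,1/n)$, in place of $1/(n+2)$.

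## 4. Appendix

We begin with three lemmas needed for Theorem 2.

**Lemma 1.** *Under* (A), *for every $\epsilon>0$ there is $C_\epsilon$ such that*
$$\mathbb P\Big\{\|T_NV\|>C_\epsilon r_N\sup_z\|V(z)\|\Big\}\le\epsilon$$
*for all $N$, all separable Hilbert spaces $H$ and all bounded Borel maps $V:Z\to H$.*

*Proof. Step 1: uniform boundedness.* In the Banach space of bounded Borel functions, the sets
$$\Big\{\psi:\ \sup_N\mathbb P\{|T_N\psi|>mr_N\}\le\epsilon/8\Big\},\qquad m=1,2,\dots,$$
are closed. By (A) they cover the space, so by Baire's theorem one of them contains a ball. Every $\psi$ with $\|\psi\|_\infty\le1$ is a fixed multiple of a difference of two elements of that ball. Hence there is $\lambda$, independent of $N$, such that $T=T_N/r_N$ satisfies
$$\mathbb P\{|T\psi|>\lambda\}\le\epsilon/4\qquad\text{for }\|\psi\|_\infty\le1.$$
Fix $N$ from now on.

*Step 2: Nikishin's exceptional set.* Suppose $\sum_i\|\psi_i\|_\infty\le1$, with finitely many terms. If $\max_i|T\psi_i|>\lambda$ at a given $\omega$, then $|T\sum_i\pm\psi_i|>\lambda$ for at least half of the choices of signs. This is seen by flipping the sign of the largest term. Averaging over signs gives
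$$\mathbb P\{\sup_i|T\psi_i|>\lambda\}\le\epsilon/2,$$
and the bound extends to countable families.

Call an event $B$ bad if $\mathbb P(B)>0$ and some $\psi$ with $\|\psi\|_\infty\le\mathbb P(B)$ satisfies $|T\psi|>\lambda$ on $B$. A maximal disjoint family of bad events is countable. By the last inequality, its union $U$ has $\mathbb P(U)\le\epsilon/2$.

For $\|\psi\|_\infty\le1$ and $t>0$, the event $\{|T\psi|>t\lambda\}\setminus U$ has probability less than $1/t$. Otherwise $\psi/t$ would show that it is bad, contradicting maximality. Writing $\mathbb E'$ for integration over $\Omega\setminus U$, we obtain
$$\mathbb E'|T\psi|^{1/2}\le2(\lambda\|\psi\|_\infty)^{1/2}.\tag{9}$$

*Step 3: Gaussian truncation.* Let $\Gamma$ be the supremum of $\mathbb E'\|TV\|^{1/2}$ over all $H$ and all $V$ bounded in norm by one. It is finite because $\|TV\|\le2/r_N$. By monotone convergence, finite-dimensional $H$ give the same supremum.

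Take such a $V$ with values in $E_k$, and let $\zeta$ have the standard Gaussian law $\nu$ on $E_k$. Write
$$\langle\zeta,V(z)\rangle=\psi_\zeta(z)+\psi_\zeta'(z),$$
where $\psi_\zeta$ is the left side clipped to $[-R,R]$. The map $V':z\mapsto(\zeta\mapsto\psi'_\zeta(z))$ takes values in $L^2(\nu)$. Its norm is at most
$$\omega_R=\Big(\int(|\zeta_1|-R)_+^2\,d\nu\Big)^{1/2}.$$
With $\mu=\int|\zeta_1|^{1/2}d\nu$, we have
$$\mu\|TV\|^{1/2}=\int|T\psi_\zeta+T\psi'_\zeta|^{1/2}d\nu\le\int|T\psi_\zeta|^{1/2}d\nu+\|TV'\|^{1/2}.$$
By (9), $\mu\Gamma\le2(\lambda R)^{1/2}+\omega_R^{1/2}\Gamma$. Choose an absolute constant $R$ with $\omega_R^{1/2}\le\mu/2$. Then $\Gamma\le C\lambda^{1/2}$, and Markov's inequality on $\Omega\setminus U$ completes the proof. ∎

The next lemma is a standard interpolation inequality. Its logarithmic case is of Brezis–Gallouët type [4].

**Lemma 2.** *Let $W$ be an $L$-Lipschitz function on $E_n$ vanishing outside a ball of radius $R\ge1$. For $p\ge2$ and $0<r\le1/2$,*
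$$\|W\|_\infty\le C(n,p,R)\,\kappa_{n,p}(r)\big(L+\|\nabla W\|_p/r\big).$$

*Proof.* For $x$ in the ball, integration along rays gives
$$|W(x)|\le C\int_{\|y-x\|\le2R}\|\nabla W(y)\|\,\|x-y\|^{1-n}dy.$$
The region $\|y-x\|<t$ contributes at most $CLt$. By Hölder's inequality, the rest contributes at most
$$C\|\nabla W\|_p\Big(\int_t^{2R}u^{-(n-1)/(p-1)}du\Big)^{1-1/p}.$$
The last factor is $O(1)$, $O(\log^{1-1/n}(2R/t))$ or $O(t^{1-n/p})$ according as $n<p$, $n=p$ or $n>p$. Take $t=r^{\min(1,p/n)}$. ∎

The following subgradient argument is also standard; compare [7].

**Lemma 3.** *Let* (A) *hold, and let $X$ and $\bar g$ satisfy assumptions 1 and 2. There are random variables $R_N=O_P(r_N)$ such that, for all $x\in X$,*
$$P_N\bar g(x,\cdot)-P_N\bar g(\bar x,\cdot)\ge\rho\|x-\bar x\|^2-R_N\|x-\bar x\|.$$

*Proof.* For a convex integrand whose expectation is finite near $\bar x$, the subdifferential of the expectation at $\bar x$ consists of the expectations of measurable subgradient selections [20, Chapter 7]. Optimality of $\bar x$ therefore provides a Borel selection $V(z)\in\partial_x\bar g(\bar x,z)$ with $\langle PV,x-\bar x\rangle\ge0$ on $X$. On a possible exceptional $P$-null set, let $V$ be the subgradient of least norm. Then $\|V\|\le L$ and
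$$\bar g(x,z)-\bar g(\bar x,z)\ge\langle V(z),x-\bar x\rangle+\rho\|x-\bar x\|^2.$$
Integrate with respect to $P_N$ and put $R_N=\|T_NV\|$. ∎

*Proof of Theorem 2.* Extend $\bar g$ to $E_n\times Z$ by
$$\tilde g(x,z)=\chi(x)\inf_{x'\in X}\big(\bar g(x',z)+L\|x-x'\|\big),$$
where $\chi$ is a compactly supported Lipschitz function equal to one on $X$. The infimum may be taken over a countable dense set, so $\tilde g$ is Borel. The functions $\tilde g(\cdot,z)$ are uniformly Lipschitz and vanish outside a common ball. Upper limits of difference quotients give a bounded, jointly Borel version of $\nabla_x\tilde g$.

Put $W_N(x)=T_N\tilde g(x,\cdot)$. These functions are uniformly Lipschitz, and Fubini's theorem gives $\nabla W_N(x)=T_N\nabla_x\tilde g(x,\cdot)$ for almost every $x$.

If $p=2$, apply Lemma 1 to $V(z)=\nabla_x\tilde g(\cdot,z)\in L^2(E_n;E_n)$ to obtain $\|\nabla W_N\|_2=O_P(r_N)$. If $p>2$, then (A$_p$) and Fubini's theorem give $\mathbb E\|\nabla W_N\|_p^p=O(r_N^p)$. In both cases Lemma 2 proves (5).

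Finally, Lemma 3 with $x=\bar x_N$ gives $\|\bar x_N-\bar x\|\le R_N/\rho$. ∎

We turn to the deterministic equivalent II. For $I\subset\{1,\dots,\ell\}$, the notation $z_I\ge y_I$ means $z_i\ge y_i$ for all $i\in I$.

**Lemma 4.** *Under* ii *and* (A), *for every $\epsilon>0$ there is $C$ such that, for all $N$, all $I$ and all Borel sets $S\subset Z$, with probability at least $1-\epsilon$,*
$$\sup_y|T_N(S\cap\{z_I\ge y_I\})|\le Cr_N\log^{|I|}\big(2+P(S)/r_N\big).$$

*Proof.* Let $J=\lceil\log_2(2+P(S)/r_N)\rceil$. For each $i\in I$, divide the $i$-th axis into $2^J$ consecutive intervals, closed on the left, such that each corresponding slab meets $S$ in $P$-measure at most $r_N$. This is possible because the marginals of $P$ are continuous.

Form the dyadic unions of these intervals, and let $\mathcal R$ be the family of their products over $i\in I$. Each point lies in $(J+1)^{|I|}$ members of $\mathcal R$. Hence the vector $V=(1_{S\cap R})_{R\in\mathcal R}$ has Euclidean norm at most $(J+1)^{|I|/2}$.

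An orthant $O$ with its corner on the grid is a disjoint union of at most $(J+1)^{|I|}$ members of $\mathcal R$. By the Cauchy–Schwarz inequality,
$$|T_N(S\cap O)|\le(J+1)^{|I|/2}\|T_NV\|.$$
Any other orthant lies between two grid orthants, possibly empty, whose difference meets $S$ in $P$-measure at most $|I|r_N$. Since $P_N$ is nonnegative, this adds at most $|I|r_N$ to the bound. Now apply Lemma 1. ∎

Put $q(y)=P\{z\ge y\}$, so that $P[Z(x)]=q(f(x))$.

**Lemma 5.** *Let* i *and* ii *hold, and put $\gamma=\alpha\gamma_1\vartheta_1/(2c_1\vartheta_2)$. If $\alpha/2\le t\le t'\le1$, then $X(t)$ is compact and each of its points is within distance $(t'-t)/\gamma$ of $X(t')$.*

*Proof.* Let $x\in X(t)$ and $y=f(x)$. Then $0\le y_i<c_i$ and $\gamma_1\|x\|\le y_1$. With continuity of $q\circ f$, this proves compactness. Also
$$\alpha/2\le q(y)\le\vartheta_2c_1\prod_{i\ge2}(c_i-y_i).$$
For $x'$ on the segment from $x$ to $0$, we have $0\le f(x')\le y$, and therefore
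$$q(f(x'))-q(y)\ge\vartheta_1\big(y_1-f_1(x')\big)\prod_{i\ge2}(c_i-y_i)\ge\gamma\|x-x'\|.$$
Move along this segment by the distance $(t'-t)/\gamma$, or stop at $0\in X(1)$ if it is reached first. ∎

*Proof of Theorem 4.* We omit the index from $r_N$ and $\Lambda_N$. Fix $0<D_0<\min(\alpha/2,1-\alpha,\gamma\delta)$. By Lemma 5, $X(\alpha-D_0)$ is a compact subset of $X(\alpha)[\delta]$.

*Step 1: a level surface needs only $\ell-1$ coordinates.* For $t\in(0,1)$ put
$$\Sigma_t=\{y\ge0:q(y)=t\},\qquad S_t=\{z\in Z:q(z)\le t\}.$$
Let $y\in\Sigma_t$. If $z\in Z$ and $z\ge y$, then $z\in S_t$. If $z\in Z$ and $z_i<y_i$ for every $i$, then $q(z)>t$ by ii. Consequently $\prod_i(1-1\{z_i\ge y_i\})$ vanishes on $S_t$. Expanding this product gives the identity
$$1\{z\ge y\}=\sum_{I\subsetneq\{1,\dots,\ell\}}(-1)^{\ell-|I|+1}\,1_{S_t}(z)\,1\{z_I\ge y_I\},\qquad z\in Z.$$
The set $S_t$ does not depend on $y\in\Sigma_t$. By Lemma 4, for every $\epsilon>0$ there is $C$, independent of $t$ and $N$, such that
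$$\mathbb P\Big\{\sup_{y\in\Sigma_t}|T_N\{z\ge y\}|\ge Cr\Lambda^{\ell-1}\Big\}\le\epsilon.\tag{10}$$

*Step 2: the feasible sets.* Put $D=Cr\Lambda^{\ell-1}$, which is at most $D_0$ for large $N$. Apply (10) with $t=\alpha+D$ and $t=\alpha-D$.

Every $y\ge0$ with $q(y)\ge\alpha+D$ lies below a point of $\Sigma_{\alpha+D}$. Every $y\ge0$ with $q(y)<\alpha-D$ lies above a point of $\Sigma_{\alpha-D}$. Since $P_N\{z\ge y\}$ is nonincreasing in $y$, with probability at least $1-2\epsilon$ we have
$$X(\alpha+D)\subset X_N(\alpha)\subset X(\alpha-D).\tag{11}$$
The set $X_N(\alpha)$ is closed, by upper semicontinuity of $x\mapsto P_N[Z(x)]$. Hence a minimizer exists on this event. Moreover, Lemma 5 gives
$$|v_N(\alpha)-v(\alpha)|\le LD/\gamma+\sup_{x\in X(\alpha-D_0)}|T_Ng(x,\cdot)|.$$
Theorem 2 now proves (6). The supremum vanishes if $g$ does not depend on $z$.

*Step 3: strong convexity.* Assume iv. Write $x^*=x(\alpha)$, $x_N=x_N(\alpha)$ and $G_N(x)=P_Ng(x,\cdot)$. Suppose that for some $D\le D_0$,
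$$x_N\in X(\alpha-D)\quad\text{and}\quad X_N(\alpha)\text{ contains a point within }D/\gamma\text{ of }x^*.\tag{12}$$
Choose $x'\in X(\alpha)$ within $D/\gamma$ of $x_N$. Then
$$G_N(x')-LD/\gamma\le G_N(x_N)\le G_N(x^*)+LD/\gamma.$$
Lemma 3, applied to $g$ on $X(\alpha)$, gives
$$G_N(x')-G_N(x^*)\ge\rho\|x'-x^*\|^2-R_N\|x'-x^*\|\ge\frac\rho2\|x'-x^*\|^2-\frac{R_N^2}{2\rho}.$$
Combining these inequalities, we obtain
$$|v_N(\alpha)-v(\alpha)|+\|x_N-x^*\|^2\le C\big(D+R_N^2+|T_Ng(x^*,\cdot)|\big).\tag{13}$$
By Lemma 5, (11) implies (12). So the left side of (13) is $O_P(r\Lambda^{\ell-1})$. This proves (7) for $\ell\le2$.

*Step 4: localization for $\ell\ge3$.* Put $h=r^{1/2}\Lambda^\ell$. By Step 3, $\|x_N-x^*\|\le h$ with probability tending to one.

Let $y^*=f(x^*)$. For large $N$, all $x\in E_n^+$ with $\|x-x^*\|\le h$ satisfy $|f_i(x)-y_i^*|\le h'$, where $h'=Ch$. For these $x$, the set $Z(x)$ is the disjoint union over all $I$ of the sets $S^I\cap\{z_I\ge f_I(x)\}$, where
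$$S^I=\{z\in Z:\ |z_i-y_i^*|\le h'\text{ for }i\in I,\ \ z_i>y_i^*+h'\text{ for }i\notin I\}.$$
By Lemma 4, the terms with $|I|\le1$ contribute $O_P(r\Lambda)$ to $T_N[Z(x)]$, uniformly in $x$. If $|I|\ge2$, then $P(S^I)\le Ch^2=Cr\Lambda^{2\ell}$, so the contribution is $O_P(r(\log\Lambda)^\ell)$. Therefore
$$D':=\sup\{|T_N[Z(x)]|:\ x\in E_n^+,\ \|x-x^*\|\le h\}=O_P(r\Lambda).$$

With probability tending to one, $D'\le\min(D_0,\gamma h)$ and $\|x_N-x^*\|\le h$. On this event $x_N\in X(\alpha-D')$. Lemma 5 also provides a point of $X(\alpha+D')$ within $D'/\gamma\le h$ of $x^*$, and this point belongs to $X_N(\alpha)$. Thus (12) holds with $D'$, and (13) proves (7). ∎

It remains to prove Theorem 5. The three examples use the same construction of a sample.

**Lemma 6.** *Let $0<b\le1/2$ and $N_1<N_2<\cdots$. For each $j$, let $\theta_j$ be a random parameter and $u_j(\theta,z)$ a Borel function such that*
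$$|u_j|\le1,\qquad Pu_j(\theta,\cdot)=0,\qquad\mathbb Eu_j(\theta_j,z)=0,\qquad\sup_{|\psi|\le1}\mathbb E\big(P[u_j(\theta_j,\cdot)\psi]\big)^2\le N_j^{-2b}.$$
*Then there is a strictly stationary sample with marginal law $P$ that satisfies* (8) *and has the following property. For each $j$ there are an event $B_j$ with $\mathbb P(B_j)\ge1/2$ and a copy of $\theta_j$ independent of $B_j$ such that, for every jointly Borel family $|\psi_\theta|\le1$,*
$$T_{N_j}\psi_{\theta_j}=2^{-j}P[u_j(\theta_j,\cdot)\psi_{\theta_j}]+e_j\quad\text{on }B_j,\qquad\mathbb Ee_j^2\le CN_j^{-2b}.\tag{14}$$

*Proof.* For each $j$, divide the integers into blocks of length $2N_j$ with a uniformly random shift. Attach independent copies of $\theta_j$ to the blocks, and let $\theta_{j,k}$ be the copy attached to the block containing $k$. Do this independently for different $j$.

Conditionally on all these choices, let the $\xi^k$ be independent, with $P$-densities
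$$1+\sum_{j\ge1}2^{-j}u_j(\theta_{j,k},\cdot).$$
The resulting sequence is strictly stationary and has marginal law $P$. We have
$$T_N\psi=M_N\psi+\sum_j2^{-j}Y_{j,N}\psi,\qquad Y_{j,N}\psi=\frac1N\sum_{k\le N}P[u_j(\theta_{j,k},\cdot)\psi],\tag{15}$$
where $M_N$ is the difference between $P_N$ and its conditional mean.

For $|\psi|\le1$, the conditional second moment of $M_N\psi$ is at most $1/N$. Given the shift, distinct blocks contribute independent centred terms to $Y_{j,N}\psi$. Since $2b\le1$, it follows that
$$\mathbb E(Y_{j,N}\psi)^2\le N_j^{-2b}\min(1,2N_j/N)\le2N^{-2b}.$$
Minkowski's inequality proves (8).

Let $B_j$ be the event that $1,\dots,N_j$ lie in one block of the $j$-th division, and take $\theta_j=\theta_{j,1}$. On $B_j$, the term with index $j$ in the sum (15) is the main term of (14). The bounds for all the other terms remain valid conditionally on $\theta_j$. This proves (14). ∎

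*Proof of Theorem 5.* Write $r=N_j^{-b}$ and $\Lambda=\log(1/r)$. Take $N_1$ large, and let $N_j$ increase so fast that $\Lambda\ge64^j$ and $a_{N_j}\le32^{-j}$. It suffices to show, for large $j$, that with probability bounded away from zero the error at $N=N_j$ is at least $c16^{-j}$ times the order in question. Constants below do not depend on $j$.

*Part* (a). Let $X=[0,1]^n$, $M=\lceil r^{-2}\rceil$ and $\kappa=\kappa_{n,2}(r)$. Let $U_m,U_m'$, $m\le M$, be independent uniform points of $X$. With the supremum over 1-Lipschitz functions $F$ on $E_n$ satisfying $F(0)=0$,
$$\mathbb E\sup_F\frac1M\sum_m\big(F(U_m)-F(U_m')\big)\ge c\kappa.$$
For $n=2$ this follows by Kantorovich duality from [2]: with probability tending to one, the optimal matching of the two samples has total length at least $c\sqrt{M\log M}$. For $n\ge3$, take for $F$ the negative distance to $\{U_m\}$, plus a constant. A volume comparison shows that the mean distance from $U_1'$ to this set is at least $cM^{-1/n}$.

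By symmetrization there are fixed points $x_1,\dots,x_M\in X$ and functions $F_\varepsilon$ as above, indexed by $\varepsilon\in\{-1,1\}^M$, such that for uniform $\varepsilon$,
$$\frac1M\sum_mW_m(x_m)\ge c\kappa,\qquad W_m(x):=\mathbb E[\varepsilon_mF_\varepsilon(x)].$$
Replacing $F_\varepsilon$ by $(F_\varepsilon-F_{-\varepsilon})/2$ leaves $W_m$ unchanged and makes $\mathbb EF_\varepsilon(x)=0$. Multiply all $F_\varepsilon$ by a fixed compactly supported Lipschitz cutoff equal to one on $X$.

Bessel's inequality gives $\sum_m\|\nabla W_m\|_2^2\le C$. Lemma 2 then gives $M^{-1}\sum_m\|W_m\|_\infty^2\le C\kappa^2$. By the Paley–Zygmund inequality, $|W_m(x_m)|\ge c\kappa$ for a fraction of the indices $m$ that is bounded away from zero.

Let $Z$ be the Cantor set, identified with $\{-1,1\}^{\mathbb N}$, and let $P$ be the uniform product measure. Assign disjoint groups of coordinates $\varepsilon^{(j)}(z)$ to the different $j$, and set
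$$\bar g(x,z)=\sum_j2^{-j}F^{(j)}_{\varepsilon^{(j)}(z)}(x).$$
This function is continuous, satisfies assumption 1, and has $P\bar g(x,\cdot)=0$ for all $x$. Thus $\bar v=0$.

Let $\theta_j=(m,\sigma)$ be uniform on $\{1,\dots,M\}\times\{-1,1\}$, and put $u_j=\sigma\varepsilon_m^{(j)}$. The hypotheses of Lemma 6 hold, the last one by Bessel's inequality. Apply (14) to $\psi_\theta=\bar g(x_m,\cdot)$, after division by a constant. On $B_j$,
$$\bar v_{N_j}\le4^{-j}\sigma W_m(x_m)+O_P(r).$$
Since $\kappa/r\ge8^j$, the right side is at most $-c4^{-j}\kappa$ with probability bounded away from zero. This proves (a).

*Parts* (b) *and* (c). Let $P$ be uniform on $[0,1]^\ell$, $\alpha=2^{-\ell}$, and $f_i(x)=x_i+\sum_kx_k$. Conditions i and ii hold, and $X(\alpha)$ is convex. Put $w_i(x)=1-f_i(x)$ and $z_i'=1-z_i$. Then
$$Z(x)=\{z'\le w(x)\},\qquad P[Z(x)]=\prod_iw_i(x)_+.$$
The map $w$ is an affine bijection of $E_\ell$. It sends an interior point $x^*$ of $E_\ell^+$ to $(1/2,\dots,1/2)$.

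The two cases use the following data, with $\tau_j=4^{-j}r\Lambda^d$. In both, $g$ is truncated at a constant large enough not to affect the programs.

- In (b), let $g(x)=\prod_iw_i(x)_+$ and $d=\ell-1$, and let $h$ be a small positive constant. Then $v(\alpha)=\alpha$.
- In (c), let $g(x)=\|w(x)\|^2$, $d=1$ and $h=h_j=2^{-j}\tau_j^{1/2}$. Note that $h_j\ge r^{1/2}$. Choose the $N_j$ so that also $h_{j+1}\le N_j^{-b}$.

In (c), the arithmetic–geometric mean inequality gives $v(\alpha)=\ell/4$ and $x(\alpha)=x^*$. It also gives, for $0\le t\le\alpha/2$,
$$P[Z(x)]\ge\alpha-t\quad\Longrightarrow\quad g(x)\ge v(\alpha)-Ct.\tag{16}$$

Put $K=\lfloor hr^{-1/d}\rfloor$, so that $\log K\ge c\Lambda$ in both cases. For $\theta\in[0,1]$ define
$$k_\theta(t)=1_{[0,1]}(t)\sum_{m=1}^K\sin2\pi m(\theta-t).$$
Let $\theta_j=(\theta^1,\dots,\theta^d)$ be uniform on $[0,1]^d$, and set
$$u_j(\theta,z)=rh^{-d}\,1\{z_\ell'\le1/4\}\prod_{i=1}^dk_{\theta^i}\Big(\frac{z_i'-1/2-h}{h}\Big).$$
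We have $|u_j|\le r(K/h)^d\le1$, and $u_j$ integrates to zero both in $z$ and in $\theta$. The operator with kernel $k_\theta(t)$ on $L^2[0,1]$ is a Fourier multiplier of norm $1/2$. After the change of variables $t_i=(z_i'-1/2-h)/h$, this gives $\mathbb E(P[u_j\psi])^2\le r^2$ for $|\psi|\le1$. Hence Lemma 6 applies.

Define $x_\theta$ by
$$w_i(x_\theta)=\tfrac12+h(1+\theta^i)\ \ (i\le d),\qquad w_i(x_\theta)=\tfrac12\ \ (d<i<\ell),\qquad\prod_{i=1}^\ell w_i(x_\theta)=\alpha-\tau_j.$$
Since $h$ and $\tau_j$ are small, $x_\theta\in E_\ell^+$ and $w_\ell(x_\theta)\ge1/4$. For $\theta\in[1/4,3/4]$, Abel summation gives
$$\int_0^\theta k_\theta(t)\,dt=\sum_{m=1}^K\frac{1-\cos2\pi m\theta}{2\pi m}\ge\frac{\log K-C}{2\pi}.$$
Therefore $P[u_j1_{Z(x_\theta)}]\ge cr\Lambda^d$ whenever all $\theta^i$ lie in $[1/4,3/4]$. By (14), for large $j$, with probability at least $2^{-d-2}$,
$$P_{N_j}[Z(x_{\theta_j})]\ge\alpha-\tau_j+c2^{-j}r\Lambda^d-|e_j|\ge\alpha.$$
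On this event $x_{\theta_j}$ is feasible for the empirical program.

In (b), $g(x_\theta)=v(\alpha)-\tau_j$. In (c), $w_1w_\ell=1/4-2^{\ell-2}\tau_j$ and $|w_1-w_\ell|\le C(h_j+\tau_j)$ at $x_\theta$. So, for large $j$,
$$g(x_\theta)=\frac\ell4-2^{\ell-1}\tau_j+(w_1-w_\ell)^2\le v(\alpha)-\tau_j.$$
In both cases,
$$v_{N_j}(\alpha)\le v(\alpha)-\tau_j\tag{17}$$
with probability at least $2^{-d-2}$. This proves the assertions about optimal values.

It remains to treat the solution in (c). Consider the points $x$ with $w_1(x)\le1/2+h_j$. For $i\le j$, the function $u_i$ vanishes almost everywhere on $Z(x)$. For $i>j$, we have $P|u_i|\le h_i\le r$.

The Vapnik–Chervonenkis bound for independent, not necessarily identically distributed, vectors gives
$$\mathbb E\sup_y|M_N\{z\ge y\}|\le CN^{-1/2}.$$
This follows by symmetrization and the entropy bound for orthants [21, Sections 2.2, 2.3 and 2.6], applied conditionally. By (15), $T_{N_j}[Z(x)]=O_P(r)$ uniformly over the points under consideration.

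By (16), all such points in $X_{N_j}(\alpha)$ satisfy $g(x)\ge v(\alpha)-O_P(r)$. Since $\tau_j/r\to\infty$, on the event (17) none of them is optimal, except with probability tending to zero. Thus $w_1(x_{N_j}(\alpha))>1/2+h_j$ with probability bounded away from zero, and then
$$\|x_{N_j}(\alpha)-x^*\|^2\ge ch_j^2=c16^{-j}r\Lambda.$$
The proof is complete. ∎

## 5. Conclusion

For the programs considered by Kaňková and Lachout, polynomial convergence of empirical estimates requires only polynomial convergence of the means of bounded Borel functions. No exponent is lost in the optimal value for Lipschitz programs in at most two variables, or for strongly convex programs with right-hand side chance constraints in any dimension. For nonconvex Lipschitz objectives in dimension $n\ge3$, the exponent can be multiplied by $2/n$, but by nothing smaller.

The lower bounds concern the worst sample satisfying (A). Independent or mixing samples can do better. We have not examined the optimality of (5) for $p>2$, or of the solution bound in (7) for $\ell=1$.
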